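# COMPLEXITY THRESHOLDS FOR WEAK SUBGRADIENT METHODS IN NONCONVEX OPTIMIZATION ON A CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic stepsize of the weak subgradient method is positive only if the scalar part of the weak subgradient, multiplied by the diameter of the feasible set, is less than the gap to the target level. We study the Lipschitz functions that have, at every point, a bounded weak subgradient for which this product is at most $\kappa$ times the optimality gap. On the $n$-dimensional cube, at normalized accuracy $\varepsilon\le\frac18(n+\kappa)^{-1/2}$, global minimization takes $b^{\Theta(n)}$ exact oracle calls, up to a factor polynomial in $1/\varepsilon$. The base is $b=\max\{1,\kappa/2\}$ if such weak subgradients are supplied, $b=\max\{1,\kappa\}$ for randomized methods using function values, and $b=1+\kappa^2$ for deterministic methods using function values. The deterministic upper bound comes from a bisection scheme for computing weak subgradients. For general convex bodies, $\kappa\le1/16$ and $\varepsilon\le n^{-1/2}$, we bound the deterministic complexity on both sides by polytope approximation numbers.

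*2020 Mathematics Subject Classification.* 90C26, 90C56, 90C60, 65K05.

*Keywords.* Weak subgradient, nonconvex optimization, derivative-free optimization, oracle complexity.

## 1. Introduction

We consider the global minimization of a Lipschitz function $f$, possibly nonsmooth and nonconvex, over a compact convex set $\mathbb S$ of diameter $d_{\mathbb S}$. A weak subgradient, introduced by Azimov and Gasimov [1], is a pair $(v,c)$ describing a cone that supports the graph of $f$. The scalar $c$ measures how far this cone is from a hyperplane.

Dinc Yalcin and Kasimbeyli [6] built a projected subgradient method on this notion. Dinc Yalcin [5] combined it with the path based target level algorithm [8], using the stepsize
$$\alpha_k=\gamma_k\,\frac{f(x_k)-f_k^{lev}-c_kd_{\mathbb S}}{\|v_k\|^2},$$
where $f_k^{lev}$ is meant to approach the optimal value $f^*$. Thus $c_kd_{\mathbb S}$ must be a fraction of the gap, and the experiments in [5] take this fraction to be $1/2$. In both papers $v_k$ is computed deterministically from $n+1$ function values, by a variant of the discrete gradient [2].

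This raises a question. Suppose that every point $x$ has a weak subgradient with $c\,d_{\mathbb S}\le\kappa(f(x)-f^*)$. For which $\kappa$ can the global minimum be found efficiently, and does the answer change when only function values are available?

The case $\kappa=0$ is convex optimization. There, polynomially many values suffice for a deterministic method by Protasov's theorem [19], and Kerger [12] proved a nearly matching lower bound of order $n^2/\log n$.

Beyond convexity, there are efficient randomized value methods for star-convex functions [14] and gradient methods for quasar-convex functions [9]. For $\kappa<1/2$ the gradients of our functions satisfy the quasar-convexity inequality, so tractability with gradients or random differences is to be expected in that range. Subgradient errors are analyzed in [15], and uniformly small perturbations of convex functions in [20]. Gaps between deterministic and randomized methods are known for finding stationary points, with local oracles [11, 13] and with values [18]. These works do not determine how much nonconvexity of the present kind each type of method can tolerate.

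We answer the question on the cube. A number of exact oracle calls polynomial in $n$ and $1/\varepsilon$ is possible precisely when

- $\kappa\le2+O(n^{-1}\log n)$, if the weak subgradients are supplied;
- $\kappa\le1+O(n^{-1}\log n)$, for randomized methods using values;
- $\kappa=O(\sqrt{n^{-1}\log n})$, for deterministic methods using values.

Beyond each threshold we determine the exponential growth rate up to absolute constant factors. In particular, at $\kappa=1/2$ every deterministic method based on values needs $e^{\Omega(n)}$ evaluations, even at constant accuracy, while a randomized one needs polynomially many. For fixed $1<\kappa<2$, weak subgradients are exponentially more powerful than any local information.

Section 2 defines the function class and gives two ways of approximating weak subgradients. Section 3 analyzes the resulting methods. Section 4 proves the lower bounds and the main theorems, and Section 5 concludes.

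## 2. Preliminaries

Throughout, $\mathbb S\subset\mathbb R^n$ is compact and convex with nonempty interior. By scaling, we take $d_{\mathbb S}=2$ and Lipschitz constant $1$. The norm is Euclidean, $\mathbb B(u,\lambda)$ is a closed ball, and $C$ denotes absolute constants. The normalized cube is
$$Q=[-n^{-1/2},n^{-1/2}]^n,$$
so its vertices are unit vectors. We write $x^*$ for a global minimizer and $g=f-f^*$. Note that $0\le g\le2$.

### 2.1. Weak Subdifferentials.

**Definition 1** ([1]). *A pair $(v,c)\in\mathbb R^n\times\mathbb R_+$ is a weak subgradient of $f$ at $x\in\mathbb S$ if*
$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\qquad\forall y\in\mathbb S.\tag{1}$$

If $f=\max\{f_1,f_2\}$ and $f(x)=f_1(x)$, then every weak subgradient of $f_1$ at $x$ is one of $f$. We use this rule without further mention.

**Definition 2.** *Let $\kappa\ge0$ and $\bar c(x)=\kappa g(x)/2$. A weak subgradient $(v,c)$ at $x$ is admissible if $\|v\|\le1$ and $c\le\bar c(x)$. The class $\mathcal W_\kappa(\mathbb S)$ consists of the $1$-Lipschitz functions that have an admissible weak subgradient at every point of $\mathbb S$.*

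The classes increase with $\kappa$, and $\mathcal W_0$ consists of the convex $1$-Lipschitz functions. For a nonconvex example, let $\varphi$ be convex and $(1-\sigma)$-Lipschitz. Let $h\ge0$ be any $\sigma$-Lipschitz function vanishing on $\{\varphi\le\min\varphi+2\sigma/\kappa\}$. Then $\varphi+h\in\mathcal W_\kappa$.

A method knows $\mathbb S$, $\kappa$ and $\varepsilon$, but not $f^*$. It queries points of $\mathbb S$ adaptively and must return a queried point with $g\le\varepsilon$. Answers are exact and computation is free. We consider the least number of queries that suffices for all $f\in\mathcal W_\kappa(\mathbb S)$ in three models:

- $T^{det}$: the answer is $f(x)$ and the method is deterministic.
- $T^{ran}$: the answer is $f(x)$ and the method is randomized, with success probability at least $2/3$.
- $T^{ws}$: the answer is $f(x)$ and an admissible weak subgradient. The method may be randomized, and must succeed with probability at least $2/3$ for every selection of these pairs.

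### 2.2. Approximation of Weak Subgradients.

Algorithm 1 uses geometrically decreasing steps, as do discrete gradients [2, 6] and lexicographic derivatives [17]. Here, however, each observed slope decides whether the base point moves. The idea of confining subgradients by passing to smaller neighborhoods comes from the slicing arguments of differentiability theory [21].

**Algorithm 1** Bisection of directional slopes.

Input: a finite set $\Theta$ of unit vectors, $\zeta\in(0,1]$, and $u,\lambda$ with $\mathbb B(u,2\lambda)\subset\mathbb S$.

1. Set $\beta=\zeta/(16+8\kappa)$ and $k=\lceil\log_2(4/\zeta)\rceil$. Evaluate $f(u)$.
2. For each $\theta\in\Theta$ in turn, set $[l,r]=[-1,1]$ and repeat the following $k$ times:
   - Set $m=(l+r)/2$ and evaluate $f(u+\lambda\theta)$.
   - If $f(u+\lambda\theta)-f(u)\le m\lambda$, set $r\leftarrow m$. Otherwise set $l\leftarrow m$ and $u\leftarrow u+\lambda\theta$.
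   - Set $\lambda\leftarrow\beta\lambda$.

   Record the midpoint $m_\theta$ of the final interval.
3. Return $u$ and a vector $v$ minimizing $\max_{\theta\in\Theta}|\langle v,\theta\rangle-m_\theta|$ over $\|v\|\le1$.

The algorithm uses $1+k|\Theta|$ values, all in the initial ball $\mathbb B(u,2\lambda)$. The next lemma shows that the errors caused by nonconvexity do not accumulate over the steps.

**Lemma 1.** *Let $f\in\mathcal W_\kappa(\mathbb S)$, let $(u,v)$ be the output of Algorithm 1, and let $(z,c)$ be admissible at $u$. Then*
$$|\langle z-v,\theta\rangle|\le2\bar c(u)+\zeta\qquad\forall\theta\in\Theta.\tag{2}$$
*Consequently, if $\|y\|\le\omega\max_{\theta\in\Theta}|\langle y,\theta\rangle|$ for all $y$, then $\big(v,(1+2\omega)\bar c(u)+\omega\zeta\big)$ is a weak subgradient at $u$.*

*Proof.* Consider one step, with direction $\theta$, length $\lambda$ and threshold $m$. Let $u^+$ be the base point after this step, and let $p$ be the other endpoint of the tested segment. All later moves together give
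$$\|u-u^+\|\le\frac{\beta\lambda}{1-\beta}\le2\beta\lambda.$$
Apply (1) at $u$ with $y=p$, and then replace $u$ by $u^+$. Since $f$ is $1$-Lipschitz, $\|z\|\le1$ and $c\le\bar c(u)\le\kappa$, we obtain
$$\langle z,p-u^+\rangle\le f(p)-f(u^+)+\bar c(u)\lambda+(2+\kappa)2\beta\lambda.$$
The last term equals $\zeta\lambda/4$.

If the base point stayed, then $p-u^+=\lambda\theta$ and $f(p)-f(u^+)\le m\lambda$. Hence $\langle z,\theta\rangle\le m+\bar c(u)+\zeta/4$.

If it moved, then $p-u^+=-\lambda\theta$ and $f(p)-f(u^+)<-m\lambda$. Hence $\langle z,\theta\rangle\ge m-\bar c(u)-\zeta/4$.

Since also $|\langle z,\theta\rangle|\le1$, this number lies within $\bar c(u)+\zeta/4$ of the final interval for $\theta$. That interval has half-length $2^{-k}\le\zeta/4$. Therefore
$$|\langle z,\theta\rangle-m_\theta|\le\bar c(u)+\zeta/2\qquad\forall\theta\in\Theta.$$
As $z$ is feasible in Step 3, $v$ satisfies the same bound, and (2) follows. The last assertion follows from (1) and $\|z-v\|\le\omega(2\bar c(u)+\zeta)$. □

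For randomized methods we use the standard spherical estimator [7, 16].

**Lemma 2.** *Let $f\in\mathcal W_\kappa(\mathbb S)$.*

(a) *If $f$ is differentiable at an interior point $p$, then $(\nabla f(p),2\bar c(p))$ is a weak subgradient at $p$.*

(b) *Let $\mathbb B(u,\lambda)\subset\mathbb S$, and let $\bar v$ be the average of $\nabla f$ over this ball. From $N+1$ values one can compute a random vector $v$ with $\|v\|\le1$ and $\mathbb E\|v-\bar v\|^2\le n^2/N$.*

*Proof.* (a) Let $(z,c)$ be admissible at $p$. Letting $y\to p$ in (1) along every direction gives $\|z-\nabla f(p)\|\le c$. Substitute this into (1).

(b) Let $\xi$ be uniform on the unit sphere. By the divergence theorem, $n\lambda^{-1}(f(u+\lambda\xi)-f(u))\xi$ has mean $\bar v$, and its norm is at most $n$. Average $N$ independent copies and project onto the unit ball, which contains $\bar v$. □

## 3. Weak Subgradient Method with Several Starting Points

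We use the iteration of [6] with a constant stepsize, so no estimate of $f^*$ is required.

**Algorithm 2** Weak subgradient method with several starting points.

Input: $\rho\in(0,2]$ and $\mu,\varepsilon\in(0,1]$.

1. Cover $\mathbb S$ by balls of radius $\rho$ with centers in $\mathbb S$.
2. From each center $x_0$, for $k=0,\dots,\lfloor8/(\mu\varepsilon)^2\rfloor$, evaluate $f(x_k)$, obtain a vector $v_k$ with $\|v_k\|\le1$, and set
$$x_{k+1}=P_{\mathbb S}\big(x_k-\tfrac12\mu\varepsilon\,v_k\big).$$
3. Return the best evaluated iterate.

The analysis rests on the usual distance inequality; see [5, Lemma 1] and [15].

**Lemma 3.** *Consider a run with $\|x_0-x^*\|\le\rho$. Suppose that whenever $\|x_k-x^*\|\le\rho$,*
$$\langle v_k,x_k-x^*\rangle\ge\mu g(x_k)-\mu\varepsilon/4.\tag{3}$$
*Then Algorithm 2 returns a point with $g\le\varepsilon$.*

*Proof.* If $g(x_k)>\varepsilon$ and $\|x_k-x^*\|\le\rho$, then nonexpansiveness of the projection gives
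$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac34\mu^2\varepsilon^2+\tfrac14\mu^2\varepsilon^2.$$
So the iterates remain in $\mathbb B(x^*,\rho)$ until $g\le\varepsilon$. Since $\rho^2\le4$, this decrease can occur at most $8/(\mu\varepsilon)^2$ times. □

A weak subgradient at a nearby point is enough for (3).

**Lemma 4.** *Let $x,u\in\mathbb S$ satisfy $\|x-x^*\|\le\rho$ and $\|u-x\|\le\nu$. Let $(v,K\bar c(u)+\eta)$ be a weak subgradient at $u$, with $\|v\|\le1$ and $K,\eta\ge0$. If $0<\mu\le1-K\kappa\rho/2$, then*
$$\langle v,x-x^*\rangle\ge\mu g(x)-(2+K\kappa)\nu-2\eta.$$

*Proof.* Take $y=x^*$ in (1). Using $\|u-x^*\|\le\min\{2,\rho+\nu\}$ and $g\le2$, we get
$$\langle v,u-x^*\rangle\ge\mu g(u)-K\kappa\nu-2\eta.$$
Replacing $u$ by $x$ costs at most $2\nu$. □

For any $\nu>0$, the set $\mathbb S\cap\mathbb B(x,\nu)$ contains a ball in which the procedures of Section 2.2 can be run. The choice of $\nu$ does not affect their number of evaluations.

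**Lemma 5.** *For $0<\rho\le1$, the cube $Q$ is covered by at most $2\rho^{-2n}$ balls of radius $\rho$ with centers in $Q$.*

*Proof.* Halve the coordinates cyclically, $j=qn+i$ times in total, where $0\le i<n$. This gives $2^j$ boxes of squared circumradius
$$4^{-q}\Big(1-\frac{3i}{4n}\Big)\le e^{-3j/(4n)}.$$
Take $j=\lceil\frac83n\ln(1/\rho)\rceil$. □

**Proposition 1.** *On the cube $Q$, for all $\kappa\ge0$ and $0<\varepsilon\le1$,*

(a) $T^{ws}\le Cn^2\varepsilon^{-2}\max\{1,\kappa/2\}^{2n}$;

(b) $T^{ran}\le Cn^8\varepsilon^{-6}\max\{1,\kappa\}^{2n}$;

(c) $T^{det}\le Cn\,\varepsilon^{-2}\log(2n/\varepsilon)\,(1+\kappa^2)^{Cn}$.

*Proof.* (a) Take $\mu=1/(2n)$ and $\rho=\min\{1,2(1-\mu)/\kappa\}$. Lemma 4, with $K=1$ and $\nu=\eta=0$, gives (3). Since $(1-\mu)^{-2n}\le4$, Lemma 5 requires at most $8\max\{1,\kappa/2\}^{2n}$ starting points.

(b) Take $\mu=1/(2n)$ and $\rho=\min\{1,(1-\mu)/\kappa\}$, so that $8\max\{1,\kappa\}^{2n}$ starting points suffice. Choose $\nu$ with $(2+2\kappa)\nu\le\mu\varepsilon/8$. Obtain $v_k$ from Lemma 2(b) in a ball contained in $Q\cap\mathbb B(x_k,\nu)$.

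By Lemma 2(a), Lemma 4 applies with $K=2$ to $\nabla f(p)$ for almost every $p$ in that ball. Averaging shows that, whenever $\|x_k-x^*\|\le\rho$,
$$\langle\bar v,x_k-x^*\rangle\ge\mu g(x_k)-\mu\varepsilon/8.$$
Thus (3) holds if $\|v_k-\bar v\|\le\mu\varepsilon/16$. By Markov's inequality, this fails with conditional probability at most $1024n^4/(N\varepsilon^2)$.

Only one run has to succeed, and it has $O(n^2\varepsilon^{-2})$ iterations. So $N=\lceil Cn^6\varepsilon^{-4}\rceil$ makes its failure probability at most $1/3$.

(c) Divide the coordinates into $q$ blocks of size at most $\lceil n/q\rceil$. Let $\Theta$ be the union of $1/2$-nets of the unit spheres of these blocks, chosen so that
$$|\Theta|\le q\,5^{\lceil n/q\rceil}.$$
Every vector $y$ has a block of norm at least $\|y\|/\sqrt q$. Two unit vectors at distance at most $1/2$ have inner product at least $7/8$. Hence Lemma 1 applies with $\omega=\frac87\sqrt q$, and we set $K=1+\frac{16}7\sqrt q$.

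If $\kappa\le1/4$, take $q=\min\{n,\lfloor(4\kappa)^{-2}\rfloor\}$, with $q=n$ when $\kappa=0$. Take $\rho=1$ and the single starting point $0$. Then $K\kappa\rho\le\frac14+\frac47<1$ and $|\Theta|\le n\,5^{1+32\kappa^2n}$.

If $\kappa>1/4$, take $q=1$ and $\rho=1/(4\kappa)$. Again $K\kappa\rho<1$. Now $|\Theta|\le5^n$, and there are at most $2(4\kappa)^{2n}$ starting points.

In both cases take $\mu=1/2$, $\zeta=\varepsilon/(32\omega)$ and $(2+K\kappa)\nu\le\varepsilon/16$. Lemmas 1 and 4 give (3). Each run has $O(\varepsilon^{-2})$ iterations, each costing $O(|\Theta|\log(2n/\varepsilon))$ values. Finally, the number of starting points times $|\Theta|$ is at most $Cn(1+\kappa^2)^{Cn}$. □

**Remark 1.** At an interior point $u$, every Clarke subgradient $v$ is a convex combination of limits of gradients. By Lemma 2(a) and continuity, $(v,2\bar c(u))$ is a weak subgradient. Hence a deterministic method supplied with Clarke subgradients needs at most $Cn^2\varepsilon^{-2}\max\{1,\kappa\}^{2n}$ calls on $Q$.

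## 4. Complexity Results

We first treat deterministic methods. The adversary hides a linear function that is almost orthogonal to every segment between two queries. This recalls the volume lower bound of Bárány and Füredi [3]. The interpolation below uses McShane's extension formula [22].

**Lemma 6.** *Let $\kappa>0$, let $U\subset\mathbb S$ be finite and nonempty, and let $\|w\|=1/2$ and $0<\sigma\le1/2$. Put $\Delta=\max_{x,y\in\mathbb S}\langle w,x-y\rangle$. Suppose that*
$$|\langle w,u-u'\rangle|\le\sigma\|u-u'\|\quad\forall u,u'\in U,\qquad\Delta\ge(12+8/\kappa)\sigma.$$
*Then some $f\in\mathcal W_\kappa(\mathbb S)$ vanishes on $U$ and has $f^*<-\Delta/4$.*

*Proof.* Fix $u_1\in U$ and put $\Lambda(x)=\langle w,x-u_1\rangle$. After changing the sign of $w$ if necessary, $\min_{\mathbb S}\Lambda=-H$ with $H\ge\Delta/2$. Define
$$\pi(x)=\max_{u\in U}\{\langle w,x-u\rangle-\sigma\|x-u\|\},\qquad F=\tfrac12\Lambda-\sigma,\qquad f=\max\{\pi,F\}.$$
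The function $f$ is $1$-Lipschitz. On $U$ we have $\pi=0$ and $\Lambda\le2\sigma$, so $f=0$ there.

On all of $\mathbb S$ we have $\pi\le\Lambda+2\sigma$. Therefore
$$\pi(x)>F(x)\ \Longrightarrow\ \Lambda(x)>-6\sigma\ \Longrightarrow\ f(x)>-4\sigma.$$
Since $H\ge6\sigma$, we have $f=F$ at a minimizer of $\Lambda$. As $f\ge F$ everywhere, $f^*=-H/2-\sigma<-\Delta/4$.

Where $f=F$, the pair $(w/2,0)$ is admissible. Where $\pi>F$, the triangle inequality shows that $(w,\sigma)$ is a weak subgradient. It is admissible because there
$$g>H/2-3\sigma\ge2\sigma/\kappa.\qquad\square$$

For a uniformly random vertex $e$ of $Q$ and a fixed unit vector $\theta$, Hoeffding's inequality [10] states that
$$\mathbb P(|\langle e,\theta\rangle|\ge t)\le2e^{-nt^2/2}.\tag{4}$$

**Proposition 2.** *On $Q$, for $\kappa>0$ and $\varepsilon\le1/4$,*
$$T^{det}\ge\exp\Big(\frac{n\kappa^2}{4(6\kappa+4)^2}\Big).$$

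*Proof.* Let $\tau=\kappa/(6\kappa+4)$. Run a method with $T\le e^{n\tau^2/4}$ queries, answering $0$ each time, and let $U$ be the set of queries. There are fewer than $T^2/2$ pairs in $U$. By (4), some vertex $e$ satisfies
$$|\langle e,u-u'\rangle|\le\tau\|u-u'\|\qquad\forall u,u'\in U.$$
Apply Lemma 6 with $w=e/2$, $\sigma=\tau/2$ and $\Delta=1$. The resulting function produces the same answers, and every query has $g>1/4$. □

**Remark 2.** Proposition 2 applies to every deterministic implementation based on values, whatever its stepsize or target level rule. It is a worst-case statement. It does not concern limits of difference quotients for one fixed function, as studied in [6].

We next show that the thresholds $1$ and $2$ cannot be improved. An oracle is called *local* if its answer at $x$ depends only on the restriction of $f$ to arbitrarily small neighborhoods of $x$ in $Q$. Values, Clarke subgradients and higher derivatives are examples. The function $h_e$ below is a simple version of the wall function of [4].

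**Proposition 3.** *Let $1<\gamma\le2$ and $\varepsilon<\sqrt{(\gamma-1)/54}$. On $Q$, every randomized method needs at least*
$$\tfrac13\exp\big(n(\gamma-1)/108\big)$$
*calls in each of the following cases:*

(a) *$\kappa\ge\gamma$ and the oracle is local;*

(b) *$\kappa\ge2\gamma$ and the oracle returns values and admissible weak subgradients.*

*Proof.* Put $\tau=(\gamma-1)/18$ and $s=\sqrt{\tau/3}=\sqrt{(\gamma-1)/54}$. On $[-1,1]$ define
$$\chi(t)=\max\Big\{\frac{1-t}{1+\tau},\ 1-\gamma(t-\tau)_+\Big\}.$$
This function is $\gamma$-Lipschitz, takes values in $[0,2]$, and equals $1$ on $[-\tau,\tau]$.

The second term exceeds the first only if $-\tau<t<1/6$. Indeed, for $t\ge\tau$ this event implies
$$18\tau t\le\Big(\gamma-\frac1{1+\tau}\Big)t<\frac{\tau}{1+\tau}+\gamma\tau\le3\tau.$$
In particular, $\chi(1)=0$.

We claim that at every $t$, the function $\chi$ has a weak subgradient with slope in $[-\gamma,0]$ and scalar part at most $\gamma\chi(t)/2$. Where the first term is active, use its slope and scalar part $0$. For $|t|\le\tau$, use $(-\gamma/2,\gamma/2)$.

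In the remaining case, $\tau<t<1/6$ and $\chi_0:=\chi(t)=1-\gamma(t-\tau)$. Use $(-\gamma+\gamma\chi_0/2,\ \gamma\chi_0/2)$. For $t'\ge t$, the corresponding cone equals the second term of $\chi(t')$. For $t'\le t$, it equals
$$\chi_0+\gamma(1-\chi_0)(t-t').$$
We check that this lies below $\chi$ on three intervals.

- On $[\tau,t]$ it lies below the second term, because $1-\chi_0\le1$.
- On $[-\tau,\tau]$ it is at most $1$, because $\gamma(t+\tau)<1$.
- On $[-1,-\tau]$ it lies below the first term, because it is at most $1$ at $-\tau$ and $\gamma(1-\chi_0)=\gamma^2(t-\tau)\le2/3\le(1+\tau)^{-1}$.

This proves the claim.

For a vertex $e$ of $Q$, define
$$h_e(x)=\max\{\langle z,x\rangle:\|z\|\le1,\ \langle z,e\rangle\le s\},\qquad f_e(x)=\max\{s\chi(\langle e,x\rangle),\ h_e(x)-s\}.$$
The function $h_e$ is convex and $1$-Lipschitz, and $h_e(e)=s$. Since $s\gamma<1$, the function $f_e$ is $1$-Lipschitz, and $f_e^*=f_e(e)=0$. The claim and the inequality $|\langle e,y-x\rangle|\le\|y-x\|$ show that $f_e\in\mathcal W_\gamma(Q)$.

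Call $x$ *blind* if $x=0$ or $|\langle e,x\rangle|<s\|x\|$. At a blind point, $h_e(x)=\|x\|$. If $\|x\|\le3s$, then $|\langle e,x\rangle|\le3s^2=\tau$, so $\chi(\langle e,x\rangle)=1$. If $\|x\|>3s$, then $\|x\|-s>2s\ge s\chi(\langle e,x\rangle)$. In both cases
$$f_e(x)=\max\{s,\|x\|-s\}.\tag{5}$$
The nonzero blind points form a relatively open set, and (5) also holds for $\|x\|\le\tau$. Thus the answer of a local oracle at a blind point does not depend on $e$.

In case (b), let the oracle return $(0,s\gamma)$ at blind points with $\|x\|\le2s$, and $(x/\|x\|,0)$ at the other blind points. The first pair is a weak subgradient of the active term $s\chi(\langle e,\cdot\rangle)$, and $s\gamma\le\kappa s/2$. The second comes from a subgradient of $h_e$. So both are admissible and independent of $e$.

Fix the random seed of a method with $T$ queries, and run it on these answers that do not depend on $e$. Then choose $e$ uniformly. By (4), all its queries are blind with probability at least $1-2Te^{-ns^2/2}$. In that event the run on $f_e$ is identical, and (5) shows that its output has $g\ge s>\varepsilon$. Averaging over the seed, success with probability $2/3$ requires $T\ge\frac13e^{ns^2/2}$. □

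For large $\kappa$, a hidden well gives a stronger bound.

**Proposition 4.** *Let $\kappa\ge1$ and $\varepsilon<2/\sqrt\kappa$. On $Q$, every randomized method with a local oracle or an admissible weak subgradient oracle needs at least $\frac23(\kappa/69)^{n/2}$ calls.*

*Proof.* Put $r=2/\sqrt\kappa$. For $p\in Q$, define the $1$-Lipschitz function
$$f_p(x)=\max\Big\{\frac r2\|x-p\|,\ \min\{r,\|x-p\|-r\}\Big\}.$$
Its minimum is $0$, and its first term is convex. Where the second term is active, $\|x-p\|\ge r$. There $f_p(x)\ge r^2/2=2/\kappa$, so $(0,1)$ is admissible. Hence $f_p\in\mathcal W_\kappa(Q)$.

Outside $\mathbb B(p,2r)$, the function equals $r$, and the oracle may return $(0,1)$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. So for uniformly random $p\in Q$, a fixed query lies in $\mathbb B(p,2r)$ with probability at most
$$(2\pi e\,r^2)^{n/2}\le(69/\kappa)^{n/2}.$$
The last paragraph of the preceding proof now applies. □

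**Theorem 1.** *There are absolute constants $a,A>0$ with the following property. Let $n\ge1$, $\kappa\ge0$ and $0<\varepsilon\le\frac18(n+\kappa)^{-1/2}$. On the cube $Q$, each complexity $T$ in Table 1 satisfies*
$$\tfrac13\,b^{an}\le T\le\varepsilon^{-A}\,b^{An}.$$

**Table 1.** Complexity of global minimization in $\mathcal W_\kappa(Q)$.

| Information and method | $T$ | Base $b$ | Polynomial in $n$ and $1/\varepsilon$ exactly when |
|---|---|---|---|
| Values, deterministic | $T^{det}$ | $1+\kappa^2$ | $\kappa=O(\sqrt{n^{-1}\log n})$ |
| Values, randomized | $T^{ran}$ | $\max\{1,\kappa\}$ | $\kappa\le1+O(n^{-1}\log n)$ |
| Admissible weak subgradients | $T^{ws}$ | $\max\{1,\kappa/2\}$ | $\kappa\le2+O(n^{-1}\log n)$ |

*Proof.* The upper bounds follow from Proposition 1, since $n\le\varepsilon^{-2}$ and $\varepsilon\le1/8$.

For the lower bounds, let $\kappa_0=69^2$. If $\kappa\ge\kappa_0$, Proposition 4 gives $T\ge\frac23\kappa^{n/4}$ in all three models, while $b\le\kappa^3$.

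Suppose that $\kappa<\kappa_0$. The first row follows from Proposition 2 and $\ln(1+\kappa^2)\le\kappa^2$. In the other two rows, if $b\le1+1/n$, then $\frac13b^n<1\le T$. Otherwise take $\gamma=\min\{2,b\}$. Then $\gamma-1\ge1/n$, so $\varepsilon<\sqrt{(\gamma-1)/54}$. Also $\gamma-1\ge\ln b/\ln\kappa_0$. Proposition 3 gives the required bound.

The last column of the table is the condition $n\ln b=O(\ln n)$. □

By Remark 1 and Propositions 3 and 4, the second row also describes deterministic and randomized methods supplied with Clarke subgradients. So the loss in the first row disappears if either randomness or ordinary subgradients are available.

Finally, we identify the geometric source of this loss. For $t>0$, let $M_{\mathbb S}(t)$ be the least cardinality of a set $\Theta$ of unit vectors such that
$$t(\mathbb S-\mathbb S)\subset\operatorname{conv}(\Theta\cup-\Theta).$$
It is at least $n$, and it is finite for $t\le1/4$.

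**Theorem 2.** *For every convex body $\mathbb S$ of diameter $2$, every $0<\kappa\le1/16$ and every $0<\varepsilon\le n^{-1/2}$,*
$$\sqrt{M_{\mathbb S}(\kappa/10)-n}\ \le\ T^{det}\ \le\ C\,M_{\mathbb S}(4\kappa)\,\varepsilon^{-2}\log(2n/\varepsilon).$$

*Proof.* For the upper bound, take an optimal set for $M_{\mathbb S}(4\kappa)$ and add the coordinate vectors. The resulting set $\Theta$ is at most twice as large, and
$$\mathbb S-\mathbb S\subset R\operatorname{conv}(\Theta\cup-\Theta),\qquad R=\min\{1/(4\kappa),\,2\sqrt n\}.$$
Let $(u,v)$ be the output of Algorithm 1. By (1) and (2),
$$\langle v,u-x^*\rangle\ge g(u)-2\bar c(u)-R\big(2\bar c(u)+\zeta\big)\ge\tfrac12g(u)-2\sqrt n\,\zeta.$$
Take $\zeta=\varepsilon/(32\sqrt n)$, and run Algorithm 1 within distance $\varepsilon/32$ of $x_k$. Then (3) holds with $\mu=1/2$. Apply Lemma 3 with $\rho=2$ and one starting point.

For the lower bound, suppose that a method uses $T$ queries, where $T^2+n<M_{\mathbb S}(\kappa/10)$. Answer $0$ to every query. Let $\Theta$ consist of the normalized differences of distinct queries and the coordinate vectors. By the separation theorem, there are $y\in\mathbb S-\mathbb S$ and $w$ with $\|w\|=1/2$ such that
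$$\frac\kappa{10}\langle w,y\rangle>\sigma:=\max_{\theta\in\Theta}|\langle w,\theta\rangle|\ge\frac1{2\sqrt n}.$$
In the notation of Lemma 6, $\Delta>10\sigma/\kappa\ge(12+8/\kappa)\sigma$. That lemma gives a consistent function for which every query has $g>\Delta/4>n^{-1/2}$. Hence the method fails. □

**Remark 3.** If $\mathbb S$ is a polytope with $V$ vertices, their normalized differences give $M_{\mathbb S}(4\kappa)\le V^2$ for $\kappa\le1/16$. So on a simplex, deterministic value methods solve the class $\mathcal W_{1/16}$ with polynomially many evaluations. On the cube, Proposition 2 shows that they need exponentially many.

## 5. Conclusion

We have determined, on the cube, how the cost of global minimization depends on the ratio $\kappa$ that appears in the dynamic stepsize of the weak subgradient method. For fixed $\kappa$, supplied weak subgradients give polynomial complexity exactly when $\kappa\le2$. Randomized function evaluations do so exactly when $\kappa\le1$. Deterministic evaluations do so only for $\kappa=O(\sqrt{n^{-1}\log n})$, and Algorithms 1 and 2 reach this range.

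The results concern exact oracle calls. Algorithm 1 uses geometrically decreasing steps and therefore needs high precision. We have not optimized the polynomial factors. The exact constants in the exponents, and the deterministic complexity with rounded values, remain open.
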